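# The Communication Cost of Decoder Privacy for the Exact Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to realize the Laplace mechanism on $\mathbb R^n$ exactly, when the privacy parameter against a decoder that knows the shared randomness may grow only by a factor $1+\eta$. The dyadic quantized Laplace mechanism pays about $n\ln(1/\eta)$ nats for this guarantee, and the Poisson private representation guarantees only factors above $2$. For the $\ell_1$ metric, we reduce $n\ln(1/\eta)$ to $\ln(1/\eta)$ and prove that this is optimal. For the Euclidean metric with $n\ge2$, we show that the optimal cost has the smaller leading term $\frac n{n+1}\ln(1/\eta)$. For every norm, we show that the optimal expected length exceeds the mutual information by $(1-(1+\eta)^{-n})/\eta$, up to $O(\ln(2n/\eta))$. All bounds hold for every input distribution.

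## 1. Introduction

The Laplace mechanism [1] is the standard way to obtain metric privacy [2], and its planar version underlies geo-indistinguishability [3]. Its output is a real vector. With shared randomness $U$, however, a user holding $x$ can send a finite description $M$ from which a server decodes an output $\hat X$ with exactly the right law. Shahmiri, Ling and Li [4] pointed out that the server sees $(U,M)$, which may reveal more than $\hat X$. This leads to three requirements:

- **Exactness:** $\hat X-x$ is Laplace noise with parameter $\epsilon$.
- **Decoder privacy:** $(U,M)$ is private with parameter $\ell\epsilon$, where $\ell=1+\eta$.
- **Short description:** the expected length of $M$ is small.

The dyadic quantized Laplace (DQL) mechanism [4] meets the first two requirements for the $\ell_1$ metric and every $\eta>0$. It treats the coordinates separately, and its length bound contains the term $n\ln(1/\eta)$. That work gives no lower bound on the length and leaves the Euclidean metric open.

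The Poisson private representation (PPR) of Liu, Chen, Özgür and Li [5] compresses any mechanism exactly, to within a logarithmic gap of the mutual information. Its metric privacy guarantee is $2\alpha\epsilon$ with $\alpha>1$. It approaches the factor $1$ only under approximate differential privacy.

The compressors in [6, 7] are not exact, and the exact quantizers in [8, 9] do not provide decoder privacy. Bang and Lee [10] obtain exactness with little or no privacy loss for randomized response on a finite domain. These results do not determine the cost for Laplace noise when $1<\ell\le2$.

In this paper, we give mechanisms and lower bounds for this whole range (Theorem 9). In a fixed dimension, as $\eta\to0$, the optimal excess of the expected length over the mutual information is

$$\ln\frac1\eta+O(1)\quad(\ell_1\text{ metric}),\qquad \frac n{n+1}\ln\frac1\eta+O\Big(\ln\ln\frac1\eta\Big)\quad(\text{Euclidean metric},\ n\ge2).$$

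Thus the penalty is paid once per vector, and planar Laplace noise has only two thirds of the penalty of scalar Laplace noise. For fixed $\eta$ and any norm, the excess is $O(\ln 2n)$, so it vanishes per coordinate.

**Remark 1.** Several ingredients are known. Accepting a shared sample with probability half its likelihood ratio appears in [11], and redrawing a dither until acceptance appears in [9]. Mixtures indexed by shared randomness are used in [4, 8]. Averaging a fractional moment over rank-1 lattices is standard in numerical integration [12], and Section 5.3 is inspired by back-projection in tomography [13]. Our converse is a quantitative relative of the observation in [10] that a tight privacy constraint on the output remains tight on the decoder's view.

### Notations

Information is measured in nats, and one bit counts as $\ln2$. We write $\|\cdot\|$ for a general norm, $|\cdot|$ for the Euclidean norm, $\langle z\rangle=1+|z|$, and $[y]$ for the unit mass at $y$. The Fourier transform is $\hat g(k)=\int g(z)e^{-ik\cdot z}dz$. The letter $C$ denotes absolute constants. Constants written $C_n$, or hidden in $\lesssim$, depend only on $n$.

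## 2. Preliminaries

### 2.1 Metric privacy

**Definition 2 ([2]).** A mechanism $\mathcal A$ on $\mathbb R^n$ is *$\epsilon\cdot d$-private* if $\mathbb P(\mathcal A(x)\in\mathcal S)\le e^{\epsilon\|x-x'\|}\,\mathbb P(\mathcal A(x')\in\mathcal S)$ for all $x,x'$ and all measurable $\mathcal S$.

The *Laplace mechanism* outputs $x+Z$, where $Z$ has density proportional to $e^{-\epsilon\|z\|}$. It is $\epsilon\cdot d$-private. By scaling we take $\epsilon=1$. We write $f(z)=f(0)e^{-\|z\|}$ for the density and $P_x$ for the law of $x+Z$.

For the $\ell_1$ norm, $f(0)=2^{-n}$ and $\hat f(k)=\prod_i(1+k_i^2)^{-1}$. For the Euclidean norm, $\hat f(k)=(1+|k|^2)^{-(n+1)/2}$. For every norm, $R=\|Z\|$ has the $\mathrm{Gamma}(n,1)$ law. Hence

$$B(\ell):=\int_0^\infty e^{-(\ell-1)t}\,\mathbb P(R>t)\,dt=\frac{1-\ell^{-n}}{\ell-1}=\sum_{k=1}^n\ell^{-k}.\tag{1}$$

Note that $B(1+\eta)\le\min\{n,1/\eta\}$.

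### 2.2 Dithering

A periodic set with $\rho$ points per unit volume is *dithered* by a shift that is uniform over a period cell. Its points then satisfy $\mathbb E\sum_j[y_j]=\rho\,dy$. For a lattice $\Lambda$ of density $\rho$, Poisson summation gives

$$\rho^{-1}\sum_{v\in\Lambda}g(x-v)=\sum_{k\in\Lambda^*}\hat g(k)e^{ik\cdot x},\qquad \Lambda^*=\{k:k\cdot\Lambda\subseteq2\pi\mathbb Z\}.$$

We use this only for continuous, rapidly decaying $g$ for which the right side converges absolutely.

## 3. Problem Formulation

We use the model of [4]. The shared randomness $U$ is independent of the data. The user draws $M$ from a countable set using $x$, $U$ and local randomness, and sends it with a prefix-free code that may depend on $U$. The decoder outputs $\hat X=y_M$, where the points $y_m$ depend on $U$.

This is an *$\ell$-scheme* if $\hat X\sim P_x$ for every $x\in\mathbb R^n$ and the map $x\mapsto(U,M)$ is $\ell\cdot d$-private. Throughout, $\ell=1+\eta$ and $0<\eta\le1$.

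Let $p_m(x)=\mathbb P(M=m\mid x,U)$. Decoder privacy holds exactly when these functions have a version in which, almost surely, each $p_m$ either vanishes identically or has an $\ell$-Lipschitz logarithm. To obtain this version, apply Definition 2 to rational inputs and extend by continuity. It satisfies $\sum_mp_m\equiv1$.

For a random input $X$ with $I(X;X+Z)<\infty$, the *optimal overhead* is

$$\Delta(X,\ell):=\inf_{\ell\text{-schemes}}\mathbb E[\mathrm{len}(M)]-I(X;X+Z).$$

## 4. Cascaded Selection Mechanism

We first reduce the problem to finding weights whose sum is nearly constant.

**Definition 3.** Let $g$ be a probability density. A *$(g,\lambda,\beta)$-codebook* is a random countable family of points $y_j$, volumes $w_j>0$ and functions $a_j:\mathbb R^n\to(0,\infty)$ such that:

1. each $\ln a_j$ is $\lambda$-Lipschitz;
2. $\mathbb E\sum_ja_j(x)[y_j]=g(y-x)\,dy$ for every $x$, and $\mathbb E\sum_jw_j[y_j]=dy$;
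3. $S=\sum_ja_j$ is $\beta$-Lipschitz and $S\le3/2$.

Its *cost* is $\sup_x\mathbb E\sum_ja_j(x)\ln(1/w_j)$.

A *plain* codebook is a dithered periodic set of density $\rho$, with $w_j=1/\rho$ and $a_j(x)=g(y_j-x)/\rho$. It satisfies condition 2 automatically, and its cost is $\ln\rho$.

In the *cascaded selection mechanism*, $U$ is a sequence of independent codebooks indexed by $t=1,2,\ldots$. At stage $t$, the user stops and sends $M=(t,j)$ with probability $a_{t,j}(x)/2$. With the remaining probability $1-S_t(x)/2$, the user moves to the next stage. The decoder outputs $y_{t,j}$.

**Lemma 4.** Suppose that stage $t$ uses a $(g,\lambda,\beta_t)$-codebook of cost at most $c_t$. Then $\hat X-x$ has density $g$, and $(U,M)$ is $(\lambda+2\sum_t\beta_t)\cdot d$-private. For each positive density $q$, there is a code such that, for every $x$,

$$\mathbb E[\mathrm{len}(M)]\le\mathbb E[-\ln q(\hat X)]+\sum_t2^{-t}c_t+3.$$

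*Proof.* We have
$$p_{(t,j)}=\tfrac12a_{t,j}\prod_{s<t}(1-S_s/2).$$
Since $1-S_s/2\ge1/4$, its logarithm is $2\beta_s$-Lipschitz. This proves privacy.

The codebooks are independent and $\mathbb ES_s(x)=1$, so the stopping stage $T$ satisfies $\mathbb P(T=t)=2^{-t}$. Given $T=t$, the law of the $t$-th codebook and the index $j$ is the original law weighted by $a_{t,j}(x)$. Condition 2 now gives the law of $\hat X$.

Let $N_t=\sum_jw_{t,j}q(y_{t,j})$, which has mean $1$. Use the Shannon code for the probabilities $2^{-t}w_{t,j}q(y_{t,j})/N_t$. By Jensen's inequality,
$$\mathbb E[\ln N_t\mid T=t]\le\ln\mathbb E[S_t(x)N_t]\le\ln(3/2).$$
The factor $2^{-t}$ contributes $2\ln2$ on average, and rounding contributes at most $\ln2$. These three constants sum to less than $3$. ∎

## 5. Proposed Privacy Mechanisms

We use three kinds of codebooks. Propositions 5–8 are proved in Appendices A–D.

### 5.1 Lattice codebooks for the $\ell_1$ norm

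A cubic grid must be refined in every direction to flatten $S$. We avoid this by using a rank-1 lattice
$$\Lambda=2\pi n\,(\mathbb Z^n+\mathbb Z\,z/N),\qquad N\text{ an odd prime},\quad z\in\{1,\ldots,N-1\}^n.$$

**Proposition 5.** For $0<\beta\le1/(2\pi n^2)$, some such lattice gives a plain $(f,1,\beta)$-codebook with $\rho\le Cn^42^{-n}/\beta$.

### 5.2 Flat-top codebooks for any norm

For $1<\lambda\le2$ and $a\ge0$, let $g_a(z)=e^{-\lambda(\|z\|-a)_+}/V(a)$, where $V(a)$ is the normalizing constant. Let $\nu$ be the probability measure with mass $1/\lambda$ at $0$ and density $(1-1/\lambda)e^{-a}$ on $(0,\infty)$. Direct integration gives

$$e^{-r}=\int e^{-\lambda(r-a)_+}\,\nu(da),\qquad r\ge0.\tag{2}$$

Thus $f=\mathbb E\,g_A$, where $A$ has law $P_A(da)=f(0)V(a)\nu(da)$. We include $A$ in the shared randomness and run the cascade for $g_A$.

**Proposition 6.** For $0<\beta\le1$, there is a plain $(g_a,\lambda,\beta)$-codebook with $\rho V(a)\le(2(n+a)/\beta)^C$.

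### 5.3 Two-grid codebooks for the Euclidean norm

On a grid of spacing $\delta$, the plain sum $S$ has error of order $\delta^{n+1}$, but its gradient is of order $\delta^n$. We cancel this gradient with a rarely used fine grid whose weights depend on direction. This is affordable because adding an orthogonal vector of length $s$ to a unit gradient increases its length by only $O(s^2)$.

Let $n\ge2$, let $\delta$ be small, and put
$$\gamma=1/\ln(1/\delta),\qquad h=\delta^{2n+10}.$$
Take independently dithered grids $\Lambda_c=\delta\mathbb Z^n+u$ and $\Lambda_f=h\mathbb Z^n+u'$, and let $\mathcal K=(2\pi/\delta)\mathbb Z^n\setminus\{0\}$.

Fix an even Schwartz probability density $\chi$ on $\mathbb R$ with $\hat\chi$ supported in $[-\frac12,\frac12]$. Let $\varphi(b)\propto e^{-b}$ be normalized so that $\varphi(|\cdot|)$ is a probability density on $\mathbb R^{n-1}$. For a unit vector $\theta$, let $P_\theta$ be the projection onto $\theta^\perp$, and set

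$$\Psi(w,\theta)=\chi(w\cdot\theta)\,\varphi(|P_\theta w|),\qquad \Phi(y,\theta)=\delta^n\sum_{v\in\Lambda_c}\Psi(y-v,\theta)-1.$$

The directions in which $\Phi$ can be large are detected by
$$\omega_0(\theta)=\sup_{k\in\mathcal K}\frac{(2-\gamma^2|k\cdot\theta|)_+}{|k|},\qquad\theta\in\mathbb R^n.$$
Let $\omega$ be $\delta^2$ plus a standard mollification of $\omega_0$ at radius $\delta^2$. Then

$$\omega_0\le\omega\le\omega_0+2\delta^2\le\delta,\qquad|\nabla\omega|\le\gamma^2,\qquad|\nabla^2\omega|\lesssim\delta^{-2}.\tag{3}$$

With $\Theta$ uniform on the sphere, define

$$\kappa=\gamma^{-2}\,\mathbb E\,\omega(\Theta)^n,\qquad g(z)=\frac{f(z)}{1+\kappa|z|},\qquad G(y,\theta)=\gamma^{-3}\omega(\theta)^n-c_*\gamma^{-1}\Phi(y,\theta).$$

The number $c_*$, with $0<c_*\lesssim1$, is given in (8). The codebook consists of

- the points $v\in\Lambda_c$, with volume $\delta^n/2$ and $a_v(x)=(1-\gamma)\delta^ng(x-v)$;
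- the points $y\in\Lambda_f$, with volume $h^n/2$ and $a_y(x)=\gamma h^nF(x,y)$, where
$$F(x,y)=g(z)\big(1+|z|\,G(y,z/|z|)\big),\qquad z=x-y.$$

Finally, we rotate the whole codebook by a uniformly random orthogonal matrix.

**Proposition 7.** For sufficiently small $\delta$, this is an $(f,1+\kappa,C_n\delta^{n+2})$-codebook. Moreover, $\kappa\lesssim\delta^{n+1}\ln^4(1/\delta)$, and the cost is at most $n\ln(1/\delta)+C_n$.

### 5.4 Communication cost and optimality

The converse shows that the description must be random even when both $x$ and $U$ are known.

**Proposition 8.** For every $\ell$-scheme and every fixed input $x$, the entropy $H(M\mid U)$ is at least the lower bound in each applicable part of the next theorem.

**Theorem 9.** Let $\ell=1+\eta$ with $0<\eta\le1$, and let $I(X;X+Z)<\infty$.

(a) For the $\ell_1$ norm,
$$B(\ell)+\ln\Big(1+\frac{2^{-n}}\eta\Big)-C\ln2n\;\le\;\Delta(X,\ell)\;\le\;B(\ell)+\ln\frac1\eta+C\ln2n.$$

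(b) For the Euclidean norm and $n\ge2$,
$$\frac n{n+1}\ln\frac1\eta-C_n\;\le\;\Delta(X,\ell)\;\le\;\frac n{n+1}\ln\frac1\eta+5\ln\ln\frac e\eta+C_n.$$

(c) For every norm,
$$B(\ell)-\ln n-1\;\le\;\Delta(X,\ell)\;\le\;B(\ell)+C\ln\frac{2n}\eta.$$

The upper bounds also hold pointwise. For each positive density $q$, there is an $\ell$-scheme whose expected length at every $x$ is at most $D(P_x\|q)$ plus the stated upper bound.

*Proof.* Since $U$ is independent of $X$,
$$\mathbb E[\mathrm{len}(M)]\ge H(M\mid U)=I(X;M,U)+H(M\mid X,U)\ge I(X;\hat X)+H(M\mid X,U).$$
The lower bounds therefore follow from Proposition 8.

For the upper bounds it suffices to prove the pointwise form, and then take $q$ to be the density of $X+Z$. We use Lemma 4 together with
$$\mathbb E[-\ln q(x+Z)]=D(P_x\|q)+n-\ln f(0).$$

*Part (c).* Put $\zeta=\eta/(2n^2)$, $\lambda=\ell-\zeta$ and $\beta_t=\zeta2^{-t-1}$. The mechanism of Section 5.2 is then an $\ell$-scheme.

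By (2), $\mathbb P(R-A>s\mid R=r)=e^{-(\lambda-1)s}/\lambda$ for $0\le s<r$, and $\mathbb E(A-R)_+=1-1/\lambda$. With (1), this gives
$$n-B(\lambda)\le\mathbb EA\le n+1.$$
By Proposition 6 and Jensen's inequality, the overhead is at most
$$n-\mathbb E\ln\big(f(0)V(A)\big)+C\ln(2n/\eta)=n-D(P_A\|\nu)+C\ln(2n/\eta).$$
For $s=n/(n+1)$, the variational inequality for relative entropy gives
$$D(P_A\|\nu)\ge s\,\mathbb EA-\ln\int e^{sa}\nu(da)\ge n-1-B(\lambda)-\ln(n+1).$$
Finally, $B(\lambda)\le B(\ell)+n^2\zeta\le B(\ell)+1$.

*Part (a).* If $\eta\ge n^{-2}$, use (c). Otherwise, apply Proposition 5 with $\beta_t=\eta2^{-t}/(2\pi n^2)$. This gives an $\ell$-scheme with overhead at most $n+\ln(1/\eta)+C\ln2n$. In this range $B(\ell)\ge n\ell^{-n}\ge n-1$.

*Part (b).* Put $\beta_t=c\eta2^{-t}$, where $c\le1/3$ is small in terms of $n$. Apply Proposition 7 with $\delta_t^{n+1}=\beta_t/\ln^5(1/\beta_t)$. Stage $t$ is then an $(f,1+c\eta,\beta_t)$-codebook, so the privacy parameter is at most $1+3c\eta\le\ell$. Its cost is at most
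$$\frac n{n+1}\ln\frac1{\beta_t}+5\ln\ln\frac1{\beta_t}+C_n.$$
Averaging with weights $2^{-t}$ completes the proof. ∎

Letting $\eta\to0$ shows that, for the $\ell_1$ and Euclidean norms, no scheme with $\ell=1$ has finite expected length. We also obtain a bound that needs no prior on the data.

**Corollary 10.** For the $\ell_1$ norm and any $\epsilon>0$, there is an exact Laplace mechanism that is $\epsilon\cdot d$-private in its output and $(1+\eta)\epsilon\cdot d$-private against the decoder. With $r=n\ln(1+\epsilon\|x\|_1/n)$, its expected length at every $x$ is at most
$$r+2\ln(r+3)+\min\{n,1/\eta\}+\ln(1/\eta)+C\ln2n.$$

*Proof.* Scale to $\epsilon=1$. For $j\ge0$, let $q_j(y)=e^{-j}f(e^{-j/n}y)$. Then
$$D(P_x\|q_j)\le j-n+e^{-j/n}(n+\|x\|_1),$$
which is at most $j$ when $j=\lceil r\rceil$. Apply Theorem 9(a) with $q=\sum_jq_j/((j+1)(j+2))$. ∎

## 6. Evaluation

The table compares the proved guarantees. The last column is the leading term in $\eta$ as $\eta\to0$ with $n$ fixed.

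| Mechanism | Metric | Factor $\ell$ | Cost of small $\eta$ |
|---|---|---|---|
| DQL [4] | $\ell_1$ | any $\ell>1$ | $n\ln(1/\eta)$ |
| PPR [5] | any | $\ell>2$ | no guarantee |
| Theorem 9(a) | $\ell_1$ | any $\ell>1$ | $\ln(1/\eta)$, optimal |
| Theorem 9(b) | Euclidean, $n\ge2$ | any $\ell>1$ | $\frac n{n+1}\ln(1/\eta)$, optimal |
| Theorem 9(c) | any norm | any $\ell>1$ | at most $C\ln(1/\eta)$ |

The gap to DQL cannot be closed by a sharper analysis of that mechanism. By Proposition 8 with $n=1$, any mechanism that runs independent scalar $\ell$-schemes on the coordinates has overhead at least $n(\ln(1/\eta)-C)$. Our gain is in communication only. DQL is fast, whereas a direct implementation of our encoders takes time at least exponential in $n$.

## 7. Conclusion and Discussions

We determined the leading cost of decoder privacy for the $\ell_1$ and Euclidean Laplace mechanisms in every fixed dimension. For every norm, we also determined the optimal length up to $O(\ln2n)$ whenever $1/\eta$ is polynomial in $n$.

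Two gaps remain. The bounds in Theorem 9(a) differ by up to $\min\{\ln(1/\eta),\,n\ln2\}+C\ln2n$, which affects the leading constant when $\ln(1/\eta)$ is proportional to $n$. The bounds in Theorem 9(b) differ by a doubly logarithmic term. Finding efficient encoders with the same lengths is also open.

## Appendix A: Proof of Proposition 5

Only condition 3 needs proof, and it is unaffected by the dither. The density is $\rho=N/(2\pi n)^n$. With $c(k)=(1+k^2/n^2)^{-1}$, Poisson summation gives

$$S(x)=\sum_{k\in\mathbb Z^n:\ k\cdot z\equiv0\ (\mathrm{mod}\ N)}e^{ik\cdot x/n}\prod_{j}c(k_j).$$

Fix $k'=(k_2,\ldots,k_n)$. Then $k_1$ runs over one residue class $r=r(k')$, with $|r|<N/2$. Put $h=2\pi n/N$. A second application of Poisson summation gives

$$\sum_{k_1\equiv r}c(k_1)e^{ik_1t/n}=\frac h2\sum_{j\in\mathbb Z}e^{2\pi ijr/N}e^{-|t-jh|}.$$

The derivative in $t$ consists of two geometric series. For $r\ne0$, its modulus is at most
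$$\frac h{|1-e^{-h}e^{2\pi ir/N}|}\le\frac h{|\sin(\pi r/N)|}\le\frac{hN}{2|r|}.$$
For $r=0$, it is $h$-periodic and equals $\frac h2(e^{t-h}-e^{-t})/(1-e^{-h})$ on $(0,h)$, so its modulus is at most $h/2$.

Let $L_i$ be the Lipschitz constant of $S$ in coordinate $i$. With $b(0)=1$ and $b(r)=N/(2|r|)$ otherwise,
$$L_1\le h\sum_{k'}b(r(k'))\prod_{j\ge2}c(k_j).$$

Choose $z$ uniformly, and put $p=1-1/(4n)$. If $k'\equiv0$, then $r(k')=0$. Otherwise $r(k')$ takes each value with probability at most $1/(N-1)$. In both cases,
$$\mathbb E\,b(r(k'))^p\le1+\frac N{(N-1)(1-p)}\le9n.$$
Also,
$$\sum_{k\in\mathbb Z}c(k)^p\le1+n\int_{\mathbb R}(1+t^2)^{-p}dt\le\pi n+C,$$
because the integral is Lipschitz in $p\in[3/4,1]$. Subadditivity of $t\mapsto t^p$ and symmetry give
$$\mathbb E\sum_i(L_i/h)^p\le9n^2(\pi n+C)^{n-1}\le Cn^2(\pi n)^{n-1}.$$

Since $1/p\le4/3$ and $(n-1)/p\le n$, some $z$ satisfies
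$$\max_iL_i\le Cn^3h(\pi n)^n\le Cn^42^{-n}/\rho.$$
The left side is the $\ell_1$-Lipschitz constant of $S$. By Bertrand's postulate, we can choose $N$ so that the right side lies in $[\beta/4,\beta]$. Finally, $S$ has average $1$ on a torus of $\ell_1$-diameter $\pi n^2$. Hence $S\le1+\pi n^2\beta\le3/2$. ∎

## Appendix B: Proof of Proposition 6

The statement is invariant under linear changes of coordinates. By Auerbach's lemma, we may assume $\|z\|_\infty\le\|z\|\le\|z\|_1$. Write $V=V(a)$, $W=2a+4n$ and $b=(\beta/12)^2$.

Let $\bar g(z)=\sum_{k\in\mathbb Z^n}g_a(z+Wk)$. If $z\in[-W/2,W/2]^n$ and $\|k\|_\infty=j\ge1$, then $\|z+Wk\|-a\ge2nj$. There are at most $3^{nj}$ such $k$. Therefore
$$\bar g\le V^{-1}\sum_{j\ge0}(3/e^2)^{nj}\le2/V.$$
Integrating over a period also gives $W^{-n}\le2/V$.

Draw $N$ independent uniform points in $[0,W)^n$ and repeat them periodically, so that $\rho=N/W^n$. For each $x$, the sum $S(x)$ has mean $1$ and consists of $N$ independent terms in $[0,2/(\rho V)]$. Chernoff's bound gives
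$$\mathbb P(|S(x)-1|>b)\le2e^{-b^2\rho V/6}.$$

The torus has a $b/2$-net with $\lceil nW/b\rceil^n$ points. Take the least $N$ with
$$\rho V\ge6b^{-2}\ln\big(4\lceil nW/b\rceil^n\big).$$
Rounding adds at most $2$ to $\rho V$, so the claimed density bound holds. With probability at least $1/2$, we have $|S-1|\le b$ on the net. Condition on this event, and then dither the set. Since $\ln S$ is $2$-Lipschitz, $|S-1|\le3b\le1/2$ everywhere.

It remains to bound the gradient. The function $\ln g_a$ is concave and $2$-Lipschitz, and $e^t\le1+t+t^2$ for $|t|\le1$. Thus, for almost every $x$ and all $v$ with $\|v\|=\sqrt b$,
$$S(x+v)\le S(x)+\nabla S(x)\cdot v+4bS(x).$$
It follows that $-\nabla S(x)\cdot v\le12b$. Hence $S$ has Lipschitz constant at most $12\sqrt b=\beta$. ∎

## Appendix C: Proof of Proposition 7

Conditions 1 and 3 are invariant under rotation, so we verify them before rotating.

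**Step 1: Exactness and cost.** Since $\mathbb P(|k\cdot\Theta|\le t)\lesssim t/|k|$, (3) gives
$$\mathbb E\,\omega(\Theta)^n\lesssim\delta^{2n}+\gamma^{-2}\sum_{k\in\mathcal K}|k|^{-n-1}\lesssim\gamma^{-2}\delta^{n+1}.$$
Hence $\kappa\lesssim\gamma^{-4}\delta^{n+1}$.

For fixed $(y,\theta)$, the average of $\Phi(y,\theta)$ over $u$ is zero. After averaging over both dithers, $\sum_ja_j(x)[y_j]$ therefore has density
$$g(z)\big(1+|z|\gamma^{-2}\omega(z/|z|)^n\big),\qquad z=x-y.$$
The random rotation turns this into $g(z)(1+\kappa|z|)=f(z)$. Each grid contributes $dy/2$ to $\mathbb E\sum_jw_j[y_j]$. This proves condition 2.

The fine grid has expected total weight at most $\gamma+n\kappa\lesssim\gamma$. The cost is thus at most
$$\ln2+n\ln(1/\delta)+C_n\gamma\ln(\delta/h)\le n\ln(1/\delta)+C_n.$$

**Step 2: The size of $\Phi$.** We have $\hat\Psi(k,\theta)=\hat\chi(k\cdot\theta)(1+|P_\theta k|^2)^{-n/2}$, which vanishes outside the slab $|k\cdot\theta|\le1/2$.

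Two distinct points of $\mathcal K\cup\{0\}$ in this slab differ by some $k'\in\mathcal K$ with $|k'\cdot\theta|\le1$. By the definition of $\omega_0$, we have $|k'|\ge1/\omega(\theta)$. The projections of the points onto $\theta^\perp$ are therefore $1/(2\omega(\theta))$-separated, and they include $0$. Summing over dyadic shells in dimension $n-1$ gives $\sum_{k\in\mathcal K}|\hat\Psi(k,\theta)|\lesssim\omega(\theta)^n$. Consequently,

$$\Phi(y,\theta)=\sum_{k\in\mathcal K}\hat\Psi(k,\theta)e^{ik\cdot(y-u)},\qquad|\Phi(y,\theta)|\lesssim\omega(\theta)^n.\tag{4}$$

**Step 3: The angular gradient of $\Phi$.** Let $\theta(s)$ be a unit-speed great circle. Put $t(s)=w\cdot\theta(s)$ and $b(s)=|P_{\theta(s)}w|$. Then $b=(t'^2+|w_\perp|^2)^{1/2}$, where $w_\perp$ is the component of $w$ orthogonal to the plane of the circle.

Thus $b$ is a convex $1$-Lipschitz function of $t'$. All derivatives of $t$ are bounded by $|w|$, so $|b'|\le|w|$ and $b''\ge-|w|$ in the sense of distributions. Since $\chi\ge0$ and $t^2+b^2=|w|^2$,
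$$\frac{d^2}{ds^2}\Psi(w,\theta(s))\le C_n\langle w\rangle^2(\chi+|\chi'|+|\chi''|)(t)\,e^{-b}\le C_n\langle w\rangle^{-n-1}.$$
Summing over $\Lambda_c$ shows that $\Phi(y,\cdot)$ has second derivative at most $C_n$ along great circles. The same estimates show that it is Lipschitz.

At a point of differentiability, move a distance $s=\omega(\theta)^{n/2}\le\omega(\theta)$ in the direction of $-\nabla_\theta\Phi$. Then
$$\Phi(y,\theta(s))\le\Phi(y,\theta)-s|\nabla_\theta\Phi|+C_ns^2.$$
By (3), $\omega(\theta(s))\le2\omega(\theta)$. Applying (4) at both ends yields

$$|\nabla_\theta\Phi|\lesssim\omega^{n/2}.\tag{5}$$

**Step 4: Condition 1.** For small $\delta$, (3)–(5) and $n\ge2$ give
$$\tfrac12\gamma^{-3}\omega^n\le G\le1,\qquad|\nabla_\theta G|\lesssim\gamma^{-1}\omega^{n/2}.$$
Hence $|\nabla_\theta G|^2\le G$ once $\gamma$ is small.

Write $x-y=r\theta$. The gradient in $x$ of $r-\ln(1+rG)$ has radial component $1-G/(1+rG)$ and tangential component $-\nabla_\theta G/(1+rG)$. Its squared length is
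$$1-\frac{2G}{1+rG}+\frac{G^2+|\nabla_\theta G|^2}{(1+rG)^2}\le1.$$
Since $\ln(1+\kappa r)$ is $\kappa$-Lipschitz, every $\ln a_j$ is $(1+\kappa)$-Lipschitz.

**Step 5: Cancellation.** Replace the sum over the fine grid by an integral:
$$S_0(x)=\sum_{v\in\Lambda_c}a_v(x)+\gamma\int F(x,y)\,dy.$$
By Poisson summation, (4) and the definition of $\kappa$,

$$S_0(x)=1+\sum_{k\in\mathcal K}\big((1-\gamma)\hat g(k)-c_*\sigma(k)\big)e^{ik\cdot(x-u)},\tag{6}$$

where $\sigma(k)=\int|z|g(z)e^{-ik\cdot z}\hat\Psi(k,z/|z|)\,dz$.

We expand both terms, uniformly for $\kappa\le1$. From $(1+\kappa r)^{-1}=\int_0^\infty e^{-s(1+\kappa r)}ds$ we get

$$\hat g(k)=\int_0^\infty\frac{(1+\kappa s)e^{-s}\,ds}{((1+\kappa s)^2+|k|^2)^{(n+1)/2}}=(1+\kappa)|k|^{-n-1}+O_n(|k|^{-n-3}).\tag{7}$$

Let $\psi(r)=r^ne^{-r}/((n-1)!(1+\kappa r))$ for $r>0$, and $\psi(r)=0$ otherwise. In polar coordinates,
$$\sigma(k)=\mathbb E\Big[\hat\psi(k\cdot\Theta)\,\hat\chi(k\cdot\Theta)\,\big(1+|k|^2-(k\cdot\Theta)^2\big)^{-n/2}\Big].$$
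The density of $k\cdot\Theta$ is $d_n|k|^{-1}(1-s^2/|k|^2)^{(n-3)/2}$ for a constant $d_n>0$, and only $|s|\le1/2$ contributes. Hence
$$\sigma(k)=\sigma_0|k|^{-n-1}+O_n(|k|^{-n-3}),\qquad\sigma_0=d_n\int\hat\psi\hat\chi=2\pi d_n\int\psi\chi\gtrsim1.$$
We choose

$$c_*=(1-\gamma)(1+\kappa)/\sigma_0.\tag{8}$$

This is well defined because $\kappa$ and $\sigma_0$ do not depend on $c_*$. The leading terms in (6) cancel, and therefore
$$|S_0-1|+|\nabla S_0|\lesssim\sum_{k\in\mathcal K}|k|^{-n-2}\lesssim\delta^{n+2}.$$

**Step 6: Discretization.** Suppose that a function $\phi$ is $C^1$ off a line $L$, with

$$|\phi(y)|\le K\langle y-x\rangle^{-n-1},\qquad|\nabla\phi(y)|\le K\langle y-x\rangle^{-n-1}\Big(1+\frac1{\mathrm{dist}(y,L)}\Big).\tag{9}$$

If $y'$ is the point of $\Lambda_f$ nearest to $y$, then
$$|\phi(y)-\phi(y')|\lesssim K\langle y-x\rangle^{-n-1}\min\Big\{1,\,h+\frac h{\mathrm{dist}(y,L)}\Big\}.$$
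The minimum is at most $\sqrt h\,(1+\mathrm{dist}(y,L)^{-1/2})$. As $n\ge2$, the integral of $\mathrm{dist}(\cdot,L)^{-1/2}$ over a unit cube is uniformly bounded. Integrating gives

$$\Big|h^n\sum_{y\in\Lambda_f}\phi(y)-\int\phi\Big|\lesssim K\sqrt h.\tag{10}$$

With $x-y=r\theta$, and regarding $g$ as a function of $r$, write $F=F_0-c_*\gamma^{-1}\delta^n\sum_{v\in\Lambda_c}F_v$, where
$$F_0=g(r)\big(1+r\gamma^{-3}\omega(\theta)^n+rc_*\gamma^{-1}\big),\qquad F_v=rg(r)\,\Psi(y-v,\theta).$$
Fix $x$ outside the countably many lines through two grid points. We have $|\nabla_y\theta|\lesssim1/r$. By (3), both $F_0$ and $\nabla_xF_0$ satisfy (9) as functions of $y$, with $K\lesssim\gamma^{-3}\delta^{-2}$ and any line $L$ through $x$.

For $F_v$, put $w=y-v$, $t=w\cdot\theta$, $b=|P_\theta w|$ and $\mathbf e=P_\theta w/b$. Then
$$\nabla_xF_v=(rg)'\,\Psi\,\theta+g\,\varphi(b)\big(\chi'(t)P_\theta w+t\chi(t)\,\mathbf e\big).$$
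Let $L$ be the line through $x$ and $v$, and let $\mathbf d=(x-v)/|x-v|$. Since $P_\theta w=P_\theta(x-v)$, we have $\mathbf e=P_\theta\mathbf d/|P_\theta\mathbf d|$. Hence
$$|\nabla_y\mathbf e|\lesssim\frac1{r|P_\theta\mathbf d|}=\frac1{\mathrm{dist}(y,L)}.$$
The $y$-derivatives of $t$, $b$ and $P_\theta w$ are $\lesssim1+|w|/r$, and $r\ge\mathrm{dist}(y,L)$. The factors $g$, $\chi$, $\varphi$ and their derivatives supply decay faster than any power of $r$ and $|w|$. Since $\langle x-v\rangle\le\langle x-y\rangle\langle w\rangle$, both $F_v$ and $\nabla_xF_v$ satisfy (9) with $K\lesssim\langle x-v\rangle^{-n-1}$.

These bounds also justify differentiating under the sums and the integral. Apply (10) and use $\delta^n\sum_v\langle x-v\rangle^{-n-1}\lesssim1$. For almost every $x$,
$$|S-S_0|+|\nabla S-\nabla S_0|\lesssim\gamma^{-3}\delta^{-2}\sqrt h\lesssim\delta^{n+2}.$$
Since $S$ is locally Lipschitz, this and Step 5 prove condition 3. ∎

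## Appendix D: Proof of Proposition 8

Fix $x$, and let $H_x$ denote $H(M\mid U)$ under this input. For every Lipschitz map $\xi:\mathbb R^n\to\mathbb R^n$,

$$\mathbb E\sum_mp_m(\xi(y_m))\,[y_m]=f(y-\xi(y))\,dy.\tag{11}$$

For constant $\xi$, this is exactness. In general, partition $\mathbb R^n$ into cubes of diameter $s$ and freeze $\xi$ on each cube. Both sides change by factors $e^{O(s)}$, and we let $s\to0$.

**General norms.** Let $\xi(y)$ be the point of the segment from $x$ to $y$ at distance $\min\{t,\|y-x\|\}$ from $x$. Integrating (11) over $\|y-x\|>t$ gives
$$\mathbb E\Big[\frac{p_M(\xi(\hat X))}{p_M(x)}\,\mathbf 1\{R>t\}\Big]=e^t\,\mathbb P(R>t),\qquad R=\|\hat X-x\|.$$
Put $J=-\ln p_M(x)$. The ratio is at most
$$\min\{e^J,e^{\ell t}\}\le e^t/n+e^{\ell t}\,\mathbf 1\{J+\ln n>t\}.$$
Hence $\mathbb P(J+\ln n>t)\ge(1-1/n)e^{-\eta t}\,\mathbb P(R>t)$. Integrating over $t>0$ and using (1) gives
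$$H_x=\mathbb EJ\ge(1-1/n)B(\ell)-\ln n\ge B(\ell)-1-\ln n.$$
This proves (c). It also proves (a) when $\eta\ge n^{-2}$.

**Reduction to peak probabilities.** Define
$$\tau_m=p_m(y_m),\qquad\tilde p_m(x')=\tau_me^{-\ell\|x'-y_m\|}\le p_m(x').$$
By (11) with $\xi(y)=y$, we have $\mathbb E\sum_m\tau_m[y_m]=f(0)\,dy$. Therefore
$$\tilde{\mathbb E}[\,\cdot\,]:=\ell^n\,\mathbb E\sum_m\tilde p_m(x)\,(\,\cdot\,)$$
is the expectation under a probability measure $\tilde{\mathbb P}$. Under this measure, $y_m-x$ has density $f_\ell(z):=\ell^nf(\ell z)$.

Append to $M$ a bit that equals $1$ with probability $\tilde p_M(x)/p_M(x)$. This adds at most $\ln2$ to the entropy, so

$$H_x\ge\mathbb E\sum_m\tilde p_m(x)\ln\frac1{\tilde p_m(x)}-\ln2\ge\ell^{-n}\Big(n+\ln\frac1{\tilde{\mathbb E}\tau}\Big)-\ln2.\tag{12}$$

It remains to bound $\tilde{\mathbb E}\tau$.

**The $\ell_1$ norm, $\eta<n^{-2}$.** Fix any $x'$ and restrict the scheme to the line $x'+te_1$. Put
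$$\pi_m(t)=p_m(x'+te_1),\qquad s_m=(y_m-x')_1,\qquad Q(t)=\sum_m\mathrm{sgn}(s_m-t)\,\pi_m(t).$$
For almost every $t$, we have $\sum_m\pi_m'=0$ and $|\pi_m'|\le\ell\pi_m$. Thus
$$\ell|Q|=\Big|\sum_m\mathrm{sgn}(s_m-t)\big(\ell\pi_m-\mathrm{sgn}(s_m-t)\pi_m'\big)\Big|\le\ell-\sum_m\mathrm{sgn}(s_m-t)\,\pi_m'.$$
By exactness and dominated convergence, the last sum has expectation
$$\frac d{ds}\Big|_{s=t}\int\mathrm{sgn}(y-t)\tfrac12e^{-|y-s|}dy=1.$$
Hence $\mathbb E|Q(t)|\le\eta/\ell$ for almost every $t$.

The function $Q$ has locally bounded variation and $|Q|\le1$. Its derivative consists of a density bounded by $\ell$ and downward jumps $2\pi_m(s_m)$ at the points $s_m$. A downward jump of size $2a$ lowers $Q|Q|/2$ by at least $a^2$. The chain rule therefore gives, for almost all $t_0<t_1$,
$$\sum_{t_0<s_m<t_1}\pi_m(s_m)^2\le\ell\int_{t_0}^{t_1}|Q|+\frac{|Q(t_0)|+|Q(t_1)|}2.$$
The expectation is at most $\eta(t_1-t_0+1)$. Privacy gives $\tilde p_m(x')\le\pi_m(s_m)e^{-\ell|s_m|}$. Summing over unit intervals yields

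$$\mathbb E\sum_m\tau_m^2e^{-2\ell\|x'-y_m\|_1}\le C\eta\qquad\text{for every }x'.\tag{13}$$

Let $Y$ have independent coordinates, each equal to $0$ with probability $1/4$ and otherwise distributed as $\mathrm{Laplace}(0,1/\ell)$. Comparing Fourier transforms shows that the convolution of $f_{2\ell}$ with the law of $Y$ is $f_\ell$. Equivalently,
$$\mathbb E\,e^{-2\ell\|z+Y\|_1}=2^{-n}e^{-\ell\|z\|_1}.$$
Averaging (13) over $x'=x+Y$ and using $\ell^n\le e$ gives $\tilde{\mathbb E}\tau\le\min\{1,C2^n\eta\}$.

Finally, $(1-\ell^{-n})(n+\ln(1/\eta))\le n\eta(n+\ln(1/\eta))\le2$. Thus (12) gives
$$H_x\ge n+\ln(1+2^{-n}/\eta)-C.$$
Since $B(\ell)\le n$, this proves (a).

**The Euclidean norm.** Let $\mu=f(0)^{-1}\sum_m\tau_m[y_m]$. At every point, $\mu*f_\ell=\ell^n\sum_m\tilde p_m$ is at most $\ell^n$ and has mean $1$. Hence
$$\mathbb E|\mu*f_\ell(x')-1|\le2(\ell^n-1)\lesssim\eta.$$

For $0<s\le1$, let $\phi_s$ be the $\mathcal N(0,s^2I)$ density. Write $\phi_s=f_\ell*\psi_s$, where
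$$\hat\psi_s(k)=(1+|k|^2/\ell^2)^{(n+1)/2}e^{-s^2|k|^2/2}.$$
By scaling, $s^{n+1}\|\psi_s\|_{L^1}$ is the $L^1$ norm of the inverse transform of $(s^2+|k|^2/\ell^2)^{(n+1)/2}e^{-|k|^2/2}$. The derivatives of this function up to order $n+1$ are bounded in $L^1$, uniformly in $s$. Its inverse transform is therefore $\lesssim\langle z\rangle^{-n-1}$, and $\|\psi_s\|_{L^1}\lesssim s^{-n-1}$. Since $\int\psi_s=1$,

$$\mathbb E|\mu*\phi_s(x')-1|\lesssim\eta s^{-n-1}\qquad\text{for every }x'.\tag{14}$$

Choose $K\ge1$, depending only on $n$, such that $Ks^n\phi_s(z)\ge2f(0)$ for $|z|\le s$. Let $\mu_s$ be the part of $\mu$ coming from indices with $\tau_m\ge Ks^n$. If the ball $\mathcal B(x',s)$ contains an atom of $\mu_s$, then $\mu*\phi_s(x')\ge2$. It follows that
$$\mu_s(\mathcal B(x',s))\lesssim s^n\,|\mu*\phi_s(x')-1|.$$
Multiply by $f_\ell(x'-x)$, integrate over $x'$, and apply (14). Since $f_\ell$ varies by a bounded factor on each such ball,
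$$\tilde{\mathbb P}(\tau\ge Ks^n)=\mathbb E\int f_\ell(y-x)\,\mu_s(dy)\lesssim\eta s^{-n-1}.$$
Consequently,
$$\tilde{\mathbb E}\tau\le\int_0^1\min\{1,\,C_n\eta\,v^{-(n+1)/n}\}\,dv\lesssim\eta^{n/(n+1)}.$$
Substituting into (12), and using $(1-\ell^{-n})\ln(1/\eta)\le n$, proves (b). ∎
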